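\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tA}{\tilde{\bm{A}}}
\newcommand{\te}{\tilde{\bm{e}}}

\begin{document}

\title{A Short Proof of the Tracking Guarantee for Kernel-based Control under Incomplete Observations, with a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang et al.\ stated an ultimate bound on the tracking and observation errors of a discrete-time controller that combines kernel ridge regression with a state observer. The constant printed in their theorem contains two algebraic slips, and we show by examples that the statement is false unless both are repaired. This paper gives a short, self-contained proof of the theorem with the repaired constant. As in the original argument, the unknown function is Lipschitz with bounded kernel norm, the noise is bounded, and the state and its estimate stay in the domain of the model. The condition on the gains is unchanged. One orthogonal projection bounds the prediction error, and one homogeneous inequality controls the closed loop. The errors approach the bound geometrically, and satisfy it after finitely many steps whenever it is positive. No universal factor smaller than one can be inserted in the bound.
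\end{abstract}

\noindent\textbf{Key Words:} Kernel ridge regression, observer-based control, ultimate boundedness, stability margin

\section{Introduction}
A learned model can support safe control only if its error can be bounded and then traced through the feedback loop. Kernel methods suit the first task, since they admit deterministic error bounds under bounded noise~\cite{maddalena,hashimoto,lahr}. The second task is harder when only a noisy output is measured, because the model is then evaluated at an estimate of the state.

Yang et al.~\cite[Theorem~1]{yang} treat this situation with kernel ridge regression (KRR) and a state observer. Their proof, the only one known to us, has two stages. The prediction bound is computed from the representer theorem, a second, data-dependent kernel, and a norm identity taken from~\cite{srinivas}. The difference of a quadratic Lyapunov function is then expanded in the state error, the prediction error and the noise, and is shown to be negative outside a ball. In discrete time, however, two further facts are needed: the error must not jump out of the resulting level set, and the bound must be met in finite time. Neither is checked in~\cite{yang}.

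Both stages have close relatives in earlier work. Prediction bounds of the same form appear in~\cite[Lemma~2]{hashimoto} and in~\cite[Lemma~1]{lahr}. The latter measures the function and the noise in one joint norm, as we do, and then solves a finite-dimensional optimization problem. The projection argument used below is the classical one of Golomb and Weinberger~\cite{golomb}. Norm-like Lyapunov functions, and perturbation margins computed from the Lyapunov equation, are standard in robust stability~\cite{sezer,kolla}. Estimates consisting of a decaying term and a disturbance term belong to the theory of input-to-state stability~\cite{jiang}. We claim none of these ideas as new.

In this paper, we combine them into a short proof that relies on no lemma of~\cite{yang}. The projection replaces the whole first stage. In the second, the Lyapunov equation is only used to obtain a stability margin, with no disturbance terms present. Comparing the actual perturbation with this margin gives a scalar linear recursion, which yields invariance and attraction together. It also explains the constant $\xi$ in the bound: $1/\xi$ is the part of the margin that the unknown function leaves unused. We obtain exactly the constant to which the estimates of~\cite{yang} lead. We do not obtain the constant printed there, which Section~\ref{sec_examples} refutes.

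\section{Preliminaries}
\subsection{System Description and Objective}
We write $\bm{x}_k$ for $\bm{x}(t_k)$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The extreme eigenvalues of a symmetric matrix are $\underline{\lambda}(\cdot)$ and $\bar{\lambda}(\cdot)$. In matrix form, the plant of order $n\ge1$ and the reference considered in~\cite{yang} are
\begin{align}\label{eqn_plant}
\bm{x}_{k+1}=\bm{A}\bm{x}_k+\bm{b}\big(f(\bm{x}_k)+u_k\big),\qquad
y_k=\bm{c}^\top\bm{x}_k+v_k,\qquad
\bm{s}_{k+1}=\bm{A}\bm{s}_k+\bm{b}r_k .
\end{align}
Here $(\bm{A}\bm{x})_i=x_i+Tx_{i+1}$ for $i<n$ and $(\bm{A}\bm{x})_n=0$, with time step $T>0$. The vectors $\bm{c}$ and $\bm{b}$ are the first and last coordinate vectors, and the noise is any sequence with $|v_k|\le\bar v$. The objective is to keep $\bm{x}_k$ close to $\bm{s}_k$. The unknown function $f$ is defined on a compact set $\mathbb{X}\subset\mathbb{R}^n$ and has the following regularity.

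\begin{assumption}\label{ass_f}
The function $f$ lies in the reproducing kernel Hilbert space $\mathcal{H}_\kappa$ of a bounded kernel $\kappa$ on $\mathbb{X}$, with $\|f\|_\kappa\le B$. The number $L_f>0$ is a Lipschitz constant of $f$.
\end{assumption}

Any positive Lipschitz constant is allowed. This includes the value $\sqrt{2L_\kappa}B$ used in~\cite{yang}, where $L_\kappa$ is a Lipschitz constant of the kernel, whenever that value is a Lipschitz constant of $f$. In general it is only a H\"older constant of exponent $1/2$, see~\cite[Lemma~1]{hashimoto}. For instance, take a Gaussian kernel of unit height and maximal slope $L_\kappa>2$. Then $f=\kappa(\bm{0},\cdot)$ has norm one and maximal slope $L_\kappa>\sqrt{2L_\kappa}$.

\begin{assumption}\label{ass_data}
The data are $N\ge1$ pairs $(\bm{x}^{(\iota)},z^{(\iota)})$ with $\bm{x}^{(\iota)}\in\mathbb{X}$ and $z^{(\iota)}=f(\bm{x}^{(\iota)})+w^{(\iota)}$, where $|w^{(\iota)}|\le\bar w$ and $\bar w>0$.
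\end{assumption}

The theorem of~\cite{yang} also takes such data as given, so the way they are collected plays no role below.

\subsection{Kernel Ridge Regression}
The learned model is
\begin{align}\label{eqn_krr}
\mu=\operatorname*{arg\,min}_{h\in\mathcal{H}_\kappa}\ \frac1N\sum_{\iota=1}^N\big(z^{(\iota)}-h(\bm{x}^{(\iota)})\big)^2+\bar w^2\|h\|_\kappa^2 .
\end{align}
Let $\bm{z}$, $\bm{w}$ and $\bm{k}(\bm{x})$ be the vectors with entries $z^{(\iota)}$, $w^{(\iota)}$ and $\kappa(\bm{x}^{(\iota)},\bm{x})$. Put $\gamma=N\bar w^2$ and $\bm{G}=[\kappa(\bm{x}^{(i)},\bm{x}^{(j)})]_{i,j}+\gamma\bm{I}_N$, and define
\begin{align*}
P^2(\bm{x})=\kappa(\bm{x},\bm{x})-\bm{k}(\bm{x})^\top\bm{G}^{-1}\bm{k}(\bm{x}),\qquad
\bar P=\sup_{\bm{x}\in\mathbb{X}}P(\bm{x}),\qquad
\beta^2=B^2+1-\bm{z}^\top\bm{G}^{-1}\bm{z},
\end{align*}
with nonnegative square roots. These quantities control two distances to a subspace, which gives the prediction bound directly.

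\begin{lemma}\label{lem_krr}
Under Assumptions~\ref{ass_f} and~\ref{ass_data}, $|f(\bm{x})-\mu(\bm{x})|\le\beta P(\bm{x})$ for all $\bm{x}\in\mathbb{X}$.
\end{lemma}
\begin{proof}
Let $\bm{1}_\iota$ be the coordinate vectors of $\mathbb{R}^N$. In the Hilbert space $\mathcal{H}_\kappa\oplus\mathbb{R}^N$, set
\begin{align*}
\psi_\iota=\big(\kappa(\bm{x}^{(\iota)},\cdot),\sqrt\gamma\,\bm{1}_\iota\big),\qquad
F=\big(f,\bm{w}/\sqrt\gamma\big),\qquad
E=\big(\kappa(\bm{x},\cdot),\bm{0}\big).
\end{align*}
The $\psi_\iota$ have Gram matrix $\bm{G}$, and their inner products with $F$ and $E$ form the vectors $\bm{z}$ and $\bm{k}(\bm{x})$. Let $\Pi$ be the orthogonal projection onto their span.

For each $h$, exactly one pair $(h,\bm{\omega})$ has inner products $\bm{z}$ with the $\psi_\iota$, and its squared norm is the cost in~\eqref{eqn_krr} divided by $\bar w^2$. The shortest such pair is $\Pi F$, so $\mu$ is the first component of $\Pi F$. By Cauchy--Schwarz and Pythagoras,
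\begin{align*}
|f(\bm{x})-\mu(\bm{x})|^2=\langle F-\Pi F,E-\Pi E\rangle^2\le\big(\|F\|^2-\bm{z}^\top\bm{G}^{-1}\bm{z}\big)P^2(\bm{x}),
\end{align*}
and $\|F\|^2\le B^2+1$.
\end{proof}

\section{Observer-based Safe Control with KRR}
\subsection{Error Dynamics and Stability Margin}
The control law and the observer of~\cite{yang} are
\begin{equation}\label{eqn_controller}
\begin{aligned}
u_k&=-\mu(\hat{\bm{x}}_k)+r_k+\bm{\phi}^\top(\hat{\bm{x}}_k-\bm{s}_k),\\
\hat{\bm{x}}_{k+1}&=\bm{s}_{k+1}+(\bm{A}+\bm{b}\bm{\phi}^\top)(\hat{\bm{x}}_k-\bm{s}_k)+\bm{\theta}(\bm{c}^\top\hat{\bm{x}}_k-y_k).
\end{aligned}
\end{equation}
The gains $\bm{\phi},\bm{\theta}\in\mathbb{R}^n$ are chosen so that $\bm{A}+\bm{b}\bm{\phi}^\top$ and $\bm{A}+\bm{\theta}\bm{c}^\top$ are Schur matrices.\footnote{In~\cite{yang} the gains are written with positive entries. We allow all signs, as one must for $n\ge2$: a nonnegative matrix with a diagonal entry of at least one is not Schur.} We consider trajectories with $\bm{x}_k,\hat{\bm{x}}_k\in\mathbb{X}$ for all $k$. This is implicit in~\cite{yang}, since $f(\bm{x}_k)$ and $\mu(\hat{\bm{x}}_k)$ must be defined.

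Stack the errors $\bm{e}_k=\bm{x}_k-\bm{s}_k$ and $\hat{\bm{e}}_k=\hat{\bm{x}}_k-\bm{x}_k$ into $\te_k\in\mathbb{R}^{2n}$, and let $\delta_k=f(\bm{x}_k)-\mu(\hat{\bm{x}}_k)$. Then~\eqref{eqn_plant} and~\eqref{eqn_controller} give
\begin{align}\label{eqn_error}
\te_{k+1}=\tA\te_k+\bm{g}_k,\qquad
\tA=\begin{bmatrix}\bm{A}+\bm{b}\bm{\phi}^\top&\bm{b}\bm{\phi}^\top\\ \bm{0}&\bm{A}+\bm{\theta}\bm{c}^\top\end{bmatrix},\qquad
\bm{g}_k=\begin{bmatrix}\bm{b}\delta_k\\-\bm{b}\delta_k-\bm{\theta}v_k\end{bmatrix}.
\end{align}
Adding and subtracting $f(\hat{\bm{x}}_k)$, we get $|\delta_k|\le L_f\|\te_k\|+\beta\bar P$ from Lemma~\ref{lem_krr}. Therefore
\begin{align}\label{eqn_g}
\|\bm{g}_k\|\le\sqrt2L_f\|\te_k\|+d,\qquad\text{where}\quad d=\sqrt2\beta\bar P+\|\bm{\theta}\|\bar v,
\end{align}
and each of the two blocks of $\bm{g}_k$ has norm at most $L_f\|\te_k\|+d$.

Fix a symmetric positive definite $\bm{Q}$. The block triangular matrix $\tA$ is Schur, so $\tA^\top\bm{P}\tA-\bm{P}=-\bm{Q}$ has a unique solution, and $\bm{P}\succeq\bm{Q}$. Put $\chi=(\bar\lambda(\bm{P})/\underline\lambda(\bm{P}))^{1/2}$. We measure errors in the norm
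\begin{align*}
\|\bm{\zeta}\|_*=\big(\bm{\zeta}^\top\bm{P}\bm{\zeta}/\|\bm{P}\|\big)^{1/2},\qquad\text{which satisfies}\quad
\|\bm{\zeta}\|_*\le\|\bm{\zeta}\|\le\chi\|\bm{\zeta}\|_* .
\end{align*}
The \emph{stability margin} $\sigma$ is the positive solution of
\begin{align}\label{eqn_sigma}
\|\bm{P}\|\sigma^2+2\|\tA^\top\bm{P}\|\sigma=\underline\lambda(\bm{Q}).
\end{align}
Since $\underline\lambda(\bm{Q})\le\|\bm{P}\|$, we have $\sigma\le1$. The name is justified as follows.

\begin{lemma}\label{lem_margin}
If $\|\bm{g}\|\le\sigma\|\bm{\zeta}\|$, then $\|\tA\bm{\zeta}+\bm{g}\|_*\le\|\bm{\zeta}\|_*$.
\end{lemma}
\begin{proof}
By~\eqref{eqn_sigma}, $\|\bm{P}\|\big(\|\tA\bm{\zeta}+\bm{g}\|_*^2-\|\bm{\zeta}\|_*^2\big)=-\bm{\zeta}^\top\bm{Q}\bm{\zeta}+2\bm{\zeta}^\top\tA^\top\bm{P}\bm{g}+\bm{g}^\top\bm{P}\bm{g}\le0$.
\end{proof}

\subsection{Guarantee on Tracking and Observation Errors}
No further quadratic estimate is needed to prove the performance guarantee.

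\begin{theorem}\label{thm_main}
Consider the loop~\eqref{eqn_plant},~\eqref{eqn_controller} with the model~\eqref{eqn_krr}, under Assumptions~\ref{ass_f} and~\ref{ass_data}, along a trajectory with $\bm{x}_k,\hat{\bm{x}}_k\in\mathbb{X}$ for all $k$. Suppose that the stabilizing gains and $\bm{Q}$ satisfy
\begin{align*}
\xi_0=\underline\lambda(\bm{Q})-2\sqrt2L_f\|\tA^\top\bm{P}\|-2L_f^2\|\bm{P}\|>0,
\end{align*}
and define
\begin{align}\label{eqn_xi}
\xi_1=\|\tA^\top\bm{P}\|+\sqrt2L_f\|\bm{P}\|,\qquad
\xi_2=\|\bm{P}\|,\qquad
\xi=\xi_0^{-1}\Big(\xi_1+\sqrt{\xi_1^2+\xi_0\xi_2}\Big).
\end{align}
Then $\rho=1-1/(\chi\xi)$ lies in $[0,1)$, and for all $k\ge0$,
\begin{align}\label{eqn_transient}
\max\{\|\bm{e}_{k+1}\|,\|\hat{\bm{e}}_{k+1}\|\}\le\big(\chi-(\sqrt2-1)L_f\big)\xi d+\chi\rho^k\|\te_0\| .
\end{align}
In particular, if $d>0$, there is $\bar k\in\mathbb{N}$ such that
\begin{align}\label{eqn_ultimate}
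\max\{\|\bm{e}_k\|,\|\hat{\bm{e}}_k\|\}\le\chi\xi\big(\sqrt2\beta\bar P+\|\bm{\theta}\|\bar v\big)\qquad\text{for all }k\ge\bar k .
\end{align}
\end{theorem}
\begin{proof}
By~\eqref{eqn_xi}, $\xi_0=2\xi_1/\xi+\xi_2/\xi^2$. This says that $\sqrt2L_f+1/\xi$ solves~\eqref{eqn_sigma}, so
\begin{align}\label{eqn_unused}
1/\xi=\sigma-\sqrt2L_f .
\end{align}
Hence $\xi\ge1$ and $\rho\in[0,1)$. Put $\eta_k=\|\te_k\|_*-\xi d$, and let $\varepsilon=\|\bm{g}_k\|-\sigma\|\te_k\|$ be the excess of the perturbation over the margin. By~\eqref{eqn_g} and~\eqref{eqn_unused},
\begin{align*}
\varepsilon\le d-\|\te_k\|/\xi\le-\eta_k/\xi .
\end{align*}
We apply Lemma~\ref{lem_margin} with $\bm{\zeta}=\te_k$.

If $\varepsilon>0$, take for $\bm{g}$ the vector $\bm{g}_k$ shortened by $\varepsilon$. The triangle inequality gives $\eta_{k+1}\le\eta_k+\varepsilon\le(1-\xi)\varepsilon\le0$.

If $\varepsilon\le0$, take $\bm{g}=\bm{g}_k+|\varepsilon|\bm{\nu}$, where $\|\bm{\nu}\|=1$ and $\te_{k+1}=\|\te_{k+1}\|\bm{\nu}$. This gives $\|\te_{k+1}\|_*+|\varepsilon|\,\|\bm{\nu}\|_*\le\|\te_k\|_*$, so $\eta_{k+1}\le\eta_k+\varepsilon/\chi\le\rho\eta_k$.

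In both cases $\eta_{k+1}\le\rho\max\{\eta_k,0\}$, and by induction
\begin{align}\label{eqn_decay}
\|\te_k\|_*\le\xi d+\rho^k\|\te_0\| .
\end{align}
Finally, take $\bm{g}$ of length $\sigma\|\te_k\|$ in the direction of $\tA\te_k$ (in any direction if this vector is zero). This gives $\|\tA\te_k\|+\sigma\|\te_k\|\le\chi\|\te_k\|_*$. Since $L_f\le\sigma$, each block of $\te_{k+1}$ has norm at most
\begin{align*}
\|\tA\te_k\|+L_f\|\te_k\|+d\le(\chi-\sigma+L_f)\|\te_k\|_*+d .
\end{align*}
The coefficient on the right lies in $[0,\chi]$, so~\eqref{eqn_decay} and~\eqref{eqn_unused} yield~\eqref{eqn_transient}. If $d>0$, the first term of~\eqref{eqn_transient} is strictly less than $\chi\xi d$ and the second tends to zero, which proves~\eqref{eqn_ultimate}.
\end{proof}

\begin{remark}
The bound~\eqref{eqn_ultimate} is that of~\cite[Theorem~1]{yang}, with the same $\xi_0$, $\xi_2$, $\chi$, $\beta$ and $\bar P$. In place of $\xi_1$ and $\xi$, that statement prints
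\begin{align}\label{eqn_printed}
\xi_1'=\|\tA^\top\bm{P}\|+\sqrt2L_f\|\bm{P}\|\,d,\qquad
\xi'=\xi_1'/\xi_0+\sqrt{1+\xi_2/\xi_0}.
\end{align}
Inserting inequality (28) of~\cite{yang} into its inequality (27) bounds the Lyapunov difference by $-\xi_0\|\te_k\|^2+2\xi_1d\|\te_k\|+\xi_2d^2$, with $\xi_1$ as in~\eqref{eqn_xi}. Thus $\xi_1'$ counts a factor $d$ twice. Moreover, the formula for $\xi$ in~\eqref{eqn_xi} is the one in the first line of~\cite[(30)]{yang}, and it does not simplify to the formula for $\xi'$. So Theorem~\ref{thm_main} loses nothing against the original argument.
\end{remark}

\section{Examples}\label{sec_examples}
The following examples show that the statement needs both corrections, as well as the condition $d>0$. They are not used in the proof. In each of them the reference is zero, and $L_f$ is a true Lipschitz constant of the form $\sqrt{2L_\kappa}B$ used in~\cite{yang}.

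\begin{example}[The formula for $\xi$, and sharpness]
Let $n=2$ and $\tau=1-T^2$, and let $T\to0$. Choose $\bm{\phi}=[-T,-T^2]^\top$ and $\bm{\theta}=[-1-\tau,0]^\top$. Then $\tA$ has eigenvalues $\tau,-\tau,0,0$ and tends to $\operatorname{diag}(1,0,-1,0)$. Its spectral projections are
\begin{align*}
\bm{R}_\pm=\tA^2(\tau\bm{I}\pm\tA)/(2\tau^3),\qquad \bm{R}_0=\bm{I}-\tA^2/\tau^2 .
\end{align*}
Set $\bm{P}=\sum_{j\in\{+,-,0\}}\bm{R}_j^\top\bm{R}_j$, so that $\bm{P}\to\bm{I}$. Since $\tA\bm{R}_\pm=\pm\tau\bm{R}_\pm$ and $\tA\bm{R}_0\to\bm{0}$, for small $T$ we have
\begin{align*}
\bm{Q}:=\bm{P}-\tA^\top\bm{P}\tA\succeq(1-\tau^2)\bm{P}.
\end{align*}
The two quadratic forms agree on an eigenvector of $\tA$ for $\tau$, so $\underline\lambda(\bm{Q})\sim2T^2$.

Take $f=0$, $B=1$, $\kappa(\bm{x},\bm{x}')=T^6\exp(-\|\bm{x}-\bm{x}'\|^2/2)$ and $L_f=\sqrt2T^3$, with exact data and any $\bar w>0$. Then $\mu=0$ and $\beta\bar P\le\sqrt2T^3$. With $\bar v=1$ we obtain $d\to2$ and $\xi_0\sim2T^2$, while $\chi$, $\xi_1$, $\xi_1'$ and $\xi_2$ tend to one. Therefore
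\begin{align*}
\chi\xi'd\sim T^{-2},\qquad \chi\xi d\sim2T^{-2}.
\end{align*}
Now let $\te_0=\bm{0}$ and $v_k=(-1)^k$, and let $\mathbb{X}$ be a ball containing the bounded sequences $\bm{x}_k$ and $\hat{\bm{x}}_k$. By~\eqref{eqn_error}, the second entry of $\hat{\bm{e}}_k$ vanishes, and the first obeys $\hat e_{k+1}=-\tau\hat e_k+(1+\tau)(-1)^k$. Hence
\begin{align*}
\lim_{k\to\infty}\|\hat{\bm{e}}_k\|=\frac{1+\tau}{1-\tau}\sim2T^{-2}.
\end{align*}
The printed bound thus fails by a factor tending to two, even if $\xi_1'$ is replaced by $\xi_1$. The ratio of the limiting error to the bound~\eqref{eqn_ultimate} tends to one, so no universal factor smaller than one can be inserted in~\eqref{eqn_ultimate}.
\end{example}

\begin{example}[The coefficient $\xi_1$]
Let $n=1$, so that $\bm{A}=0$, and let $\phi=\theta=t$ with $t\downarrow0$. Choose $\bm{Q}=\bm{I}-\tA^\top\tA$, so that $\bm{P}=\bm{I}$. On $\mathbb{X}=[-1/2,1/2]$ take $\kappa(x,x')=1+xx'$, $f(x)=x/2$ and $B=L_f=1/2$. Use exact data at $\pm1/2$ with $\bar w=t^2$. Then
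\begin{align*}
P^2(x)=\frac{\gamma}{2+\gamma}+\frac{\gamma x^2}{1/2+\gamma}\le\gamma=2t^4,
\end{align*}
so $\beta\bar P=O(t^2)$. Let $\bar v=1$, $v_k=-1$ and $\te_0=\bm{0}$. By~\eqref{eqn_error} and Lemma~\ref{lem_krr}, uniformly in $k$,
\begin{align*}
e_{k+1}=te_k+(t-\tfrac12)\hat e_k+O(t^2),\qquad
\hat e_{k+1}=(t+\tfrac12)\hat e_k+t+O(t^2).
\end{align*}
For small $t$, induction gives $|e_k|,|\hat e_k|\le3t$, so the state and its estimate stay in $\mathbb{X}$. The second recursion gives $\liminf_k\hat e_k=2t+O(t^2)$.

On the other hand, $d\sim t$, $\xi_0\to1/2$, $\xi_1'\to0$ and $\chi=\xi_2=1$. The printed bound is therefore asymptotic to $\sqrt3\,t$. Using $\xi_1'$ in the correct formula for $\xi$ gives $\sqrt2\,t$. Both bounds fail. This shows the need to correct $\xi_1'$ in a statement covering all orders. We make no such claim for a statement restricted to $n\ge2$.
\end{example}

\begin{example}[The case $d=0$]
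Let $n=1$, $\phi=\theta=1/2$, $\kappa\equiv1$, $f\equiv1$ and $B=N=\bar w=1$, with $z^{(1)}=2$ and $\bar v=0$. Then $\beta=0$, $\mu=f$ and $d=0$, and $\xi_0>0$ for small $L_f$. Here $\hat e_k=2^{-k}\hat e_0$ never vanishes unless $\hat e_0=0$. So for $d=0$, the geometric convergence in~\eqref{eqn_transient} cannot be replaced by~\eqref{eqn_ultimate}.
\end{example}

\section{Conclusion}
The tracking guarantee of~\cite{yang}, with its constant corrected, follows from one orthogonal projection and one stability margin. The condition $\xi_0>0$ says that $\sqrt2L_f<\sigma$, and the ultimate bound equals $\chi d/(\sigma-\sqrt2L_f)$. Under Assumptions~\ref{ass_f} and~\ref{ass_data}, and for trajectories whose state and estimate stay in $\mathbb{X}$, the same argument gives a geometric rate and shows that a positive bound is met in finite time. The examples show that the printed constant is invalid and that the corrected one is asymptotically attained.

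\begin{thebibliography}{9}
\bibitem{maddalena} E.~T. Maddalena, P.~Scharnhorst, and C.~N. Jones, ``Deterministic error bounds for kernel-based learning techniques under bounded noise,'' \emph{Automatica}, vol.~134, 109896, 2021.

\bibitem{hashimoto} K.~Hashimoto, A.~Saoud, M.~Kishida, T.~Ushio, and D.~V. Dimarogonas, ``Learning-based symbolic abstractions for nonlinear control systems,'' \emph{Automatica}, vol.~146, 110646, 2022. Lemma numbers refer to arXiv:2004.01879.

\bibitem{lahr} A.~Lahr, J.~K\"ohler, A.~Scampicchio, and M.~N. Zeilinger, ``Optimal kernel regression bounds under energy-bounded noise,'' arXiv:2505.22235, 2025.

\bibitem{yang} Z.~Yang, X.~Dai, W.~Yang, B.~\.{I}lgen, A.~An\v{z}el, and G.~Hattab, ``Kernel-based learning for safe control of discrete-time unknown systems under incomplete observations,'' arXiv:2405.00822, 2024.

\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~W. Seeger, ``Information-theoretic regret bounds for Gaussian process optimization in the bandit setting,'' \emph{IEEE Transactions on Information Theory}, vol.~58, no.~5, pp.~3250--3265, 2012.

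\bibitem{golomb} M.~Golomb and H.~F. Weinberger, ``Optimal approximation and error bounds,'' in \emph{On Numerical Approximation}, R.~E. Langer, Ed. University of Wisconsin Press, 1959, pp.~117--190.

\bibitem{sezer} M.~E. Sezer and D.~D. \v{S}iljak, ``Robust stability of discrete systems,'' \emph{International Journal of Control}, vol.~48, no.~5, pp.~2055--2063, 1988.

\bibitem{kolla} S.~R. Kolla, R.~K. Yedavalli, and J.~B. Farison, ``Robust stability bounds on time-varying perturbations for state-space models of linear discrete-time systems,'' \emph{International Journal of Control}, vol.~50, no.~1, pp.~151--159, 1989.

\bibitem{jiang} Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp.~857--869, 2001.
\end{thebibliography}

\end{document}
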